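# The optimal convergence rate of sparse updates for the TAP equations with Gaussian couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the replica-symmetric solution of the TAP equations of the Sherrington–Kirkpatrick model can be computed by multiplying the coupling matrix with sparse vectors, when every nonzero entry counts as one node update. Strictly inside the *de Almeida–Thouless* stability region, and with the large system limit taken first, we obtain the exact optimal convergence rate among all algorithms that use $o(N)$ such products, with arbitrary adaptivity and unlimited computation. Near the stability boundary at low temperatures, this rate exceeds that of random sequential message passing by an unbounded factor. For other rotation-invariant ensembles, the same formula limits the rate of memory-free algorithms with a bounded number of rounds.

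---

Message passing algorithms approximate the marginals of a large probabilistic model by repeating simple local computations. On densely connected networks with random couplings, their fixed points solve the *Thouless–Anderson–Palmer* (TAP) equations, and their parallel dynamics is exactly solvable in the large system limit [1–3]. In practice, one often updates only a few nodes at a time. If the local fields are kept in memory, changing the message of one node costs one operation with a single matrix column. It is then natural to measure work in *sweeps* of $N$ such operations, and to ask how quickly the error can decrease per sweep.

Çakmak and Opper [4] solved the dynamics in which the updated nodes are chosen at random. They found that the squared error decays as $e^{-(1-\rho)t}$ after $t$ sweeps, where $\rho<1$ is the *de Almeida–Thouless* (AT) condition [5]. Their analysis was extended to teacher–student models in Ref. [6]. Rossetti, Nazer and Reeves [7] proved a state evolution for prescribed partial updates and observed that a round-robin order can beat parallel updates. Schedules that react to the current state, such as residual belief propagation [8] and the Gauss–Southwell rule [9], are often faster still. These works study particular schedules. They leave open what the best schedule could achieve, especially if the messages may be redesigned as well. The lower bounds for first-order methods [10] and for matrix–vector queries [11,12] count full products and do not resolve this question.

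In this paper, we answer it for Gaussian couplings, strictly inside the AT region. We give an explicit rate that no algorithm can exceed if it accesses the matrix through $o(N)$ products with sparse vectors, and we construct message passing algorithms that approach this rate. The lower bound assumes no locality, symmetry or continuity of the algorithm, and it concerns the full nonlinear problem.

The proof shows that every such algorithm explores a Brownian motion and has to track it using few updates. It combines Gaussian conditioning [1,2] with Brownian local fields like those of incremental message passing [13]. We also borrow two ideas from remote estimation: threshold sampling of a Wiener process [14,15], and the use of rearrangements to prove that centered thresholds are optimal [16,17].

We write $\langle x,y\rangle=x^\top y/N$ and $|x|^2=\langle x,x\rangle$, and measure distances in this norm. Scalar functions act componentwise, and $Z$ is a standard normal variable. The symbol $o(1)$ denotes a number or vector that tends to zero in probability as $N\to\infty$. We consider TAP equations of the form

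$$
\gamma=Af(\gamma)-bf(\gamma).\tag{1}
$$

Here $f$ has bounded continuous first and second derivatives, and $q>0$ is a number with $\mathbb E f(\sqrt qZ)^2=q$. We set

$$
b=\mathbb E f'(\sqrt qZ),\qquad w=f'(\sqrt qZ)^2,\qquad \rho=\mathbb E w,\tag{2}
$$

and assume $0<\rho<1$ throughout. Except in Theorem 2, $A$ belongs to the Gaussian orthogonal ensemble (GOE): it is symmetric, with independent centered Gaussian entries of variance $(1+\delta_{ij})/N$.

The *Sherrington–Kirkpatrick* (SK) model with couplings $\beta A$ and field $h>0$ corresponds to $f(x)=\beta\tanh(h+x)$. Its TAP magnetization is $f(\gamma)/\beta$, and $\rho<1$ is the strict AT condition. The canonical form of Ref. [4] is the case $b=0$, after the matrix has been scaled to have unit second spectral moment.

We specify the replica-symmetric solution through Bolthausen's iteration [1],

$$
m^{(r+1)}=f\big(Am^{(r)}-bm^{(r-1)}\big),\qquad m^{(-1)}=0,\quad m^{(0)}=\sqrt q\,\mathbf 1,\tag{3}
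$$

with $r\to\infty$ after $N\to\infty$. In the SK model, $m^{(r)}/\beta$ approximates the Gibbs magnetization under the overlap concentration hypothesis of Ref. [18]. We will not need this fact.

An *algorithm* runs for a fixed number $K=K_N$ of rounds. In round $k$ it chooses a vector $s_k$ and receives $As_k$. It then outputs a vector $\hat m$. All choices are arbitrary measurable functions of the previous answers and of private randomness. The algorithm has *cost* $C$ if its queries never contain more than $CN$ nonzero entries in total. It has *accuracy* $\epsilon$ if

$$
\lim_{r\to\infty}\limsup_{N\to\infty}\Pr\big(|\hat m-m^{(r)}|^2>\epsilon\big)=0 .\tag{4}
$$

Let $\mathcal C(\epsilon)$ be the infimum of the costs of algorithms with accuracy $\epsilon$ and $K=o(N)$.

A sequential iteration fits this model by taking $s_k$ to be the change of its messages. Batches of any size that grows with $N$ are covered, however slowly the size grows. Some limit on $K$ is unavoidable, since $N$ coordinate queries reveal the whole matrix in one sweep.

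To state the result, we define

$$
\tau(u)=2\int_0^1\frac{1-e^{-u(1-x^2)/2}}{1-x^2}\,dx,\qquad 
\psi(a)=\inf_{u>0}\frac{1+au}{\tau(u)} .\tag{5}
$$

**Theorem 1.** *Let $A$ be a GOE matrix and $0<\rho<1$. Then*

$$
\lim_{\epsilon\to0}\frac{\mathcal C(\epsilon)}{\ln(1/\epsilon)}=\frac1{\lambda_*},\qquad\text{where}\qquad
\frac1{\lambda_*}\doteq\max_{\mu>0}\big\{\mathbb E\,\psi(\mu w)-\mu\big\}.\tag{6}
$$

*The limit is unchanged if the number of rounds must be bounded in $N$.*

We begin with some properties of these functions. The function $\tau$ is increasing, strictly concave, unbounded and sublinear at infinity, with $\tau(u)=u-u^2/6+O(u^3)$. For $a>0$, the infimum in (5) is attained at the unique solution $u(a)$ of

$$
\tau(u)/\tau'(u)-u=1/a .
$$

The function $u(a)$ decreases continuously from $\infty$ to $0$. Hence $\psi$ is continuous and concave, $\psi(0)=0$, and $\psi'(a)=u(a)/\tau(u(a))$ decreases from $\infty$ to $1$. Since $\rho<1$, the maximum in (6) is attained at a unique $\mu_*$, and

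$$
\mathbb E\frac{wu}{\tau(u)}=1,\qquad \mathbb E\frac1{\tau(u)}=\frac1{\lambda_*},\qquad u=u(\mu_*w).\tag{7}
$$

Both fractions are read as zero when $w=0$.

Differentiation shows that $T(y)=\tau(y^2)$ solves $\frac12T''+\frac12yT'=1$. The diffusion with this generator moves in time $\delta$ from $y$ to $Y'=e^{\delta/2}y+\sqrt{e^\delta-1}\,Z$. Therefore

$$
\mathbb E\,\tau(Y'^2)=\tau(y^2)+\delta,\qquad \mathbb E(1+Y'^2)=e^\delta(1+y^2).\tag{8}
$$

As in Ref. [4], we put $g(c)=\mathbb Ef(X)f(X')$, where $X,X'$ are centered and jointly Gaussian with variances $q$ and covariance $c$. Since $g'(c)=\mathbb Ef'(X)f'(X')$, we have

$$
g(q)=q,\qquad g'(q)=\rho,\qquad q-g(c)\le\rho\,(q-c)\quad\text{for }|c|\le q.\tag{9}
$$

Our first task is to describe what an arbitrary algorithm learns. A query that lies in the span of earlier ones can be replaced by a coordinate vector outside this span. This adds at most $K=o(N)$ nonzero entries, so we assume that the queries are linearly independent. Let $v_1,v_2,\dots$ be their Gram–Schmidt orthonormalization. Let $V_k$ be the span of the first $k$ of them, and $\Pi_k$ the projection onto it.

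**Lemma 1.** *Fix $r$ and an algorithm with $K=o(N)$. There are a standard $N$-dimensional Brownian motion $B_t$ for a filtration $\mathcal G_t$, and stopping times $0=c_0\le\dots\le c_K$, with the following properties, where $\xi\doteq f(B_q)$.*

*(a) Everything known to the algorithm after $k$ answers, including its next query, is $\mathcal G_t$-measurable on the event $c_k\le t$. Conversely, after $k$ answers the algorithm can generate $B$ on $[0,c_k]$, and may use this path to choose its queries.*

*(b) $\operatorname{dist}(\xi,V_k)^2=q-c_k+o(1)$, uniformly in $k\le K$.*

*(c) $|m^{(r)}-\xi|^2\le4q\rho^r+o(1)$.*

*Proof.* Append the queries $m^{(0)},\dots,m^{(r)}$ to the algorithm. Let $K'=K+r+1$ and $V=V_{K'}$. Let $\mathcal F_k$ be generated by the private randomness, the first $k$ answers and the auxiliary variables drawn up to round $k$.

Given $\mathcal F_{k-1}$, the compression of $A$ to $V_{k-1}^\perp$ has the law of the compression of an independent GOE matrix. Thus $(I-\Pi_k)Av_k$ is standard Gaussian on $V_k^\perp$, and $d_k=\langle v_k,Av_k\rangle$ is an independent $\mathcal N(0,2/N)$ variable. Draw independent $\zeta_{kl}\sim\mathcal N(0,1/N)$ for $l\le k$, and set

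$$
\phi_k=(I-\Pi_k)Av_k+\sum_{l\le k}\zeta_{kl}v_l .
$$

Then $\phi_k$ is a standard Gaussian vector independent of $\mathcal F_{k-1}$. Define

$$
\Gamma x=\sum_k\langle v_k,x\rangle\phi_k,\qquad \Gamma^*x=\sum_k\langle\phi_k,x\rangle v_k .
$$

For $l<k$ we have $\langle v_l,Av_k\rangle=\langle\phi_l,v_k\rangle$. It follows that $A-\Gamma-\Gamma^*$ acts on $V$ as the matrix $\operatorname{diag}(d)-\zeta-\zeta^\top$, with $\zeta$ lower triangular. This symmetric $K'\times K'$ matrix has independent centered Gaussian entries of variance $O(1/N)$, so its norm is $O(\sqrt{K'/N})$ in probability. Hence

$$
Ax=\Gamma x+\Gamma^*x+o(1)\quad\text{uniformly over bounded }x\in V.\tag{10}
$$

We now construct $B$ recursively from $B_0=0$. Put $F(t,y)=\mathbb Ef(y+\sqrt{q-t}\,Z)$. Let $M_t=F(t,B_t)$ for $t\le q$, and $M_t=f(B_q)$ for $t>q$. Adding an independent Brownian bridge to $\theta\phi_k$ gives a Brownian motion $W_k(\theta)$ on $[0,1]$ that ends at $\phi_k$. Set

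$$
\alpha_k=\langle v_k,M_{c_{k-1}}\rangle,\qquad c_k=c_{k-1}+\alpha_k^2,\qquad
B_{c_{k-1}+\alpha_k^2\theta}=B_{c_{k-1}}+\alpha_kW_k(\theta).\tag{11}
$$

After round $K'$, continue with fresh Gaussian vectors $\phi_k$. Take $\alpha_{K'+1}^2=(q-c_{K'})_+$, and $\alpha_k=1$ thereafter.

Reveal $W_k$ gradually during round $k$, and the rest of $\mathcal F_k$ at the end of the round. Since $\alpha_k$ is $\mathcal F_{k-1}$-measurable, the concatenated process is a continuous local martingale. Its coordinates are orthogonal and have a common quadratic variation, which equals $c_k$ after round $k$. By Lévy's characterization, its time change $B$ is a Brownian motion for the time-changed filtration $\mathcal G_t$ [19]. The inverse clock at time $t$ has reached $k$ exactly when $c_k\le t$. This proves (a).

Given $\mathcal F_{k-1}$, the coordinates of $\xi-M_{c_{k-1}}$ are independent and centered, with variances at most $q\|f'\|_\infty^2$. Consequently,

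$$
\mathbb E\sum_{k\le K'}\big(\langle v_k,\xi\rangle-\alpha_k\big)^2\le q\|f'\|_\infty^2\,K'/N\to0 .\tag{12}
$$

Together with $|\xi|^2=q+o(1)$, this proves (b). It also gives $c_{K'}\le q+o(1)$. By Doob's inequality applied just after time $q$, we conclude that $B_q=\sum_{k\le K'+1}\alpha_k\phi_k+o(1)$.

For (c) we use a uniform law of large numbers. For fixed Lipschitz functions $\varphi,\tilde\varphi$, consider

$$
\Big\langle\varphi\Big(\sum_{k\le K'+1}p_k\phi_k\Big),\ \tilde\varphi\Big(\sum_{k\le K'+1}\tilde p_k\phi_k\Big)\Big\rangle .
$$

This differs from its Gaussian expectation by $o(1)$, uniformly over $p,\tilde p$ of bounded Euclidean norm. Indeed, Bernstein's inequality gives failure probability $e^{-\Omega(N)}$ at each point of a net of size $e^{O(K')}$. The bound $2\sqrt N$ on the operator norm of the Gaussian matrix $(\phi_k)$, valid with high probability, extends the estimate from the net.

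Combined with Gaussian integration by parts, this shows that every $x\in V$ with $|x|^2=q+o(1)$ satisfies

$$
|f(\Gamma x)|^2=q+o(1),\qquad \Gamma^*f(\Gamma x)=bx+o(1).\tag{13}
$$

Also $\Gamma^*m^{(0)}=o(1)$. Using (10) and (13), induction on $j\le r$ gives

$$
|m^{(j)}|^2=q+o(1),\qquad \Gamma^*m^{(j)}=bm^{(j-1)}+o(1),\qquad m^{(j+1)}=f(\Gamma m^{(j)})+o(1).
$$

By (12), the coefficient vectors of $\Gamma m^{(j)}$ and $B_q$ have inner product $\langle m^{(j)},\xi\rangle+o(1)$. Both have squared norm $q+o(1)$. The uniform law therefore yields

$$
\langle m^{(j+1)},\xi\rangle=g\big(\langle m^{(j)},\xi\rangle\big)+o(1),
$$

with the argument of $g$ clipped to $[-q,q]$. By (9), $q-\langle m^{(r)},\xi\rangle\le2q\rho^r+o(1)$, which proves (c). ∎

We next study a single node. Between two of its updates, the algorithm's estimate for that node need not be constant, because old queries can be recombined at no cost. The following lemma will show that this freedom does not help. Fix $\mu,\delta,\Delta_0>0$ and an integer $n$, and put $\Delta_j=\Delta_0e^{-j\delta}$. For a slope $\kappa\in\mathbb R$, define the rewards

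$$
R_j(y)=\delta\,\psi(\mu\kappa^2)-\mu(e^\delta-1)\Big(\kappa^2+\frac{y^2}{\Delta_j}\Big).\tag{14}
$$

Let $P_j$ denote convolution with the centered Gaussian law of variance $\kappa^2(\Delta_j-\Delta_{j+1})$.

**Lemma 2.** *For any real numbers $z_l,\dots,z_{n-1}$, the functions*

$$
U_n=0,\qquad U_j(y)=\big[R_j(y-z_j)+P_jU_{j+1}(y)\big]_+\qquad(l\le j<n)
$$

*take values in $[0,1]$.*

*Proof.* If $\kappa=0$, all $U_j$ vanish. Otherwise let $a=\mu\kappa^2$, and write $U_j^0$ for the functions obtained when all $z_j$ are zero. By (5), the function

$$
H(y)=1+ay^2-\psi(a)\tau(y^2)
$$

is nonnegative. By (8), the functions $H_j(y)=H\big(y/(|\kappa|\sqrt{\Delta_j})\big)$ satisfy $R_j+P_jH_{j+1}=H_j$. Backward induction gives $U_j^0\le H_j$. It also shows that $U_j^0$ is even and nonincreasing in $|y|$. Hence $U_j^0\le U_j^0(0)\le H(0)=1$.

For general centers, the $U_j$ are continuous with compact support. For a bounded Borel set $E$, let $E^*$ be the centered interval of the same measure. We claim that

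$$
\int_EU_j\le\int_{E^*}U_j^0 .\tag{15}
$$

Assume (15) for $j+1$. We may replace $E$ by $E\cap\{U_j>0\}$. Let $U_{j+1}^*$ be the symmetric decreasing rearrangement of $U_{j+1}$. The Riesz rearrangement inequality [20, Theorem 3.7], applied to $1_E$, the Gaussian kernel and $U_{j+1}$, gives

$$
\int_EP_jU_{j+1}\le\int(P_j1_{E^*})\,U_{j+1}^*\le\int(P_j1_{E^*})\,U_{j+1}^0=\int_{E^*}P_jU_{j+1}^0 .
$$

For the second inequality, $P_j1_{E^*}$ is a positive mixture of indicators of centered intervals, and the induction hypothesis applies to each interval. Since $R_j$ decreases in $|y|$, we also have $\int_ER_j(y-z_j)\,dy\le\int_{E^*}R_j$. Adding the two bounds proves (15). Shrinking $E$ to a point gives $U_j\le U_j^0(0)\le1$. ∎

Both halves of Theorem 1 use short *windows* of Brownian time. A window consists of the times $t_j=q-\Delta_j$ for $0\le j\le n$. We keep $n$ and $\delta$ fixed and take $\Delta_0$ small. Define the vectors

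$$
\kappa=\partial_yF(t_0,B_{t_0}),\qquad \Lambda_t=M_{t_0}+\kappa\circ(B_t-B_{t_0}),
$$

where $\circ$ is the componentwise product. The $\kappa_i^2$ are independent and uniformly bounded, and their common law tends to that of $w$ as $\Delta_0\to0$. By Itô's formula, $dM_t=\partial_yF(t,B_t)\circ dB_t$, and the integrand is itself a martingale with volatility at most $\|f''\|_\infty$. Thus

$$
\mathbb E(\xi_i-\Lambda_{q,i})^2\le\|f''\|_\infty^2\,\Delta_0^2 .\tag{16}
$$

We now prove the lower bound. We will use the following elementary fact twice. Suppose that, given $\mathcal G_t$, a vector has independent centered coordinates with bounded variances. Then its projection onto any $\mathcal G_t$-measurable subspace of dimension $o(N)$ is $o(1)$.

Consider an algorithm with a small accuracy parameter $\epsilon$, and take $r$ large. By (4) and Lemma 1(c), we have $|\hat m-\xi|^2\le4\epsilon$ with probability at least $1/2-o(1)$. Put $t_*=q-5\epsilon/\rho$. On the event $c_K\le t_*$, the output is $\mathcal G_{t_*}$-measurable. Projecting $\xi-M_{t_*}$ onto the span of $\hat m-M_{t_*}$ shows that, on this event,

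$$
|\hat m-\xi|^2\ge|\xi-M_{t_*}|^2-o(1)=q-g(t_*)-o(1).
$$

By (9), $q-g(t_*)>4\epsilon$ when $\epsilon$ is small. Hence $c_K>t_*$ with probability at least $1/2-o(1)$. We bound the cost on this event.

Let $k(t)=\min\{k:c_k>t\}$, with $k(t)=K$ if there is no such $k$, and put $V(t)=V_{k(t)}$. By Lemma 1(a), the first $k(t)$ queries are $\mathcal G_t$-measurable. By Lemma 1(b),

$$
\operatorname{dist}(\xi,V(t))^2\le q-t+o(1)\qquad(t\le t_*).
$$

Take a window with $t_n\le t_*$, and let $x^j$ be the projection of $\Lambda_{t_j}$ onto $V(t_j)$. The projection fact, applied to $\Lambda_q-\Lambda_{t_j}$, gives

$$
\operatorname{dist}(\Lambda_q,V(t_j))^2=\Delta_j|\kappa|^2+|\Lambda_{t_j}-x^j|^2+o(1).
$$

By (16), the square root of the left side is at most $\sqrt{\Delta_j}+O(\Delta_0)+o(1)$.

Let $Q$ round a real number to the nearest point of a finite grid in $[-L,L]$. Then $|y-Q(x)|$ is at most $|y-x|+(|y|-L)_+$ plus the grid spacing. We can therefore choose the grid, independently of $N$, so that

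$$
|\kappa|^2+\frac{|\Lambda_{t_j}-Q(x^j)|^2}{\Delta_j}\le1+O(\sqrt{\Delta_0})+o(1).\tag{17}
$$

The implied constant depends only on $f$, $n$ and $\delta$. Write $R_{ij}$ for the reward (14) with slope $\kappa_i$, and put

$$
\mathcal R=\sum_{i\le N}\sum_{j<n}R_{ij}\big(\Lambda_{t_j,i}-Q(x^j_i)\big).
$$

By (17), for all sufficiently small $\Delta_0$,

$$
\mathcal R/N\ge n\delta\,\mathbb E\psi(\mu w)-n\mu(e^\delta-1)-1-o(1).\tag{18}
$$

We compare this reward with the number of updates. For $1\le l<n$, let $S_l$ be the union of the supports of the queries with index in $(k(t_{l-1}),k(t_l)]$. Let $S_0$ contain all nodes. Each $S_l$ is $\mathcal G_{t_l}$-measurable. We claim that

$$
\mathcal R\le\sum_{l<n}\#S_l+N\cdot o(1).\tag{19}
$$

Fix $l$. For $i\in S_l$, let $\ell_i$ be the first $j>l$ with $i\in S_j$, or $n$ if there is none. As $l$ varies, the episodes $l\le j<\ell_i$ partition the terms of $\mathcal R$.

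Every vector in $V(t_j)$ is the sum of a vector in $V(t_l)$ and one supported on $S_{l+1}\cup\dots\cup S_j$. So there is a vector in $V(t_l)$ that agrees with $x^j$ at every $i\in S_l$ with $\ell_i>j$. During these episodes, the centers $Q(x^j_i)$ are thus read from an array

$$
(z^l,\dots,z^{n-1})\in Q(V(t_l))^{\,n-l}.
$$

The array that is actually used depends on the future. However, the set of possible arrays is $\mathcal G_{t_l}$-measurable and small. If the grid has $d$ points, $Q$ is determined by the position of a vector relative to fewer than $dN$ hyperplanes in a space of dimension at most $K$. Hence $Q(V(t_l))$ has at most $(edN/K)^K=e^{o(N)}$ elements.

Condition on $\mathcal G_{t_l}$ and fix one array. Let $U_{ij}$ and $P_{ij}$ be the objects of Lemma 2 for node $i$. By construction,

$$
R_{ij}(y-z_i^j)\le U_{ij}(y)-P_{ij}U_{i,j+1}(y).
$$

Summing over the episode and using $0\le U_{ij}\le1$, we get

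$$
\sum_{j=l}^{\ell_i-1}R_{ij}(\Lambda_{t_j,i}-z_i^j)\le1+\sum_{j=l}^{n-1}1_{\{\ell_i>j\}}\Big[U_{i,j+1}(\Lambda_{t_{j+1},i})-P_{ij}U_{i,j+1}(\Lambda_{t_j,i})\Big].
$$

The event $\ell_i>j$ belongs to $\mathcal G_{t_j}$. Given $\mathcal G_{t_j}$, the brackets are centered and independent over $i$, and each ranges over an interval of length one. By the Azuma–Hoeffding inequality, the total of these terms over $i\in S_l$ and $j$ exceeds $\eta N$ with probability at most $e^{-2\eta^2N/n}$, for any $\eta>0$. A union bound over the $e^{o(N)}$ arrays and over $l$ proves (19).

By (18) and (19), the queries of the window contain at least

$$
N\big\{n\delta\,\mathbb E\psi(\mu w)-n\mu(e^\delta-1)-2-o(1)\big\}
$$

nonzero entries. Consecutive windows count disjoint sets of queries. There are $(\ln(1/\epsilon)-O(1))/(n\delta)$ windows that have sufficiently small $\Delta_0$ and end before $t_*$. Letting $\epsilon\to0$, then $n\to\infty$, then $\delta\to0$, we obtain

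$$
\liminf_{\epsilon\to0}\frac{\mathcal C(\epsilon)}{\ln(1/\epsilon)}\ge\mathbb E\psi(\mu w)-\mu .
$$

The choice $\mu=\mu_*$ gives the lower bound in Theorem 1.

We turn to the construction of algorithms that approach this bound. Suppose that we have a finite deterministic grid of times starting at $0$. To each grid time $t$ with successor $t^+$ we attach a vector $x(t)$. Its $i$th coordinate is a fixed function of the path of $B_i$ up to time $t$ and of an independent seed of node $i$. We require that

$$
\mathbb E(\xi_i-x_i(t))^2<q-t^+ .\tag{20}
$$

The algorithm queries the successive differences of these vectors and outputs the last vector.

This is feasible with probability tending to one. Indeed, once $x(t)\in V_k$, Lemma 1(b) and the law of large numbers give

$$
q-c_k\le|\xi-x(t)|^2+o(1)<q-t^+ .
$$

By Lemma 1(a), the algorithm can then form $x(t^+)$. It gives up if this ever fails or if it would exceed its budget. By Lemma 1(c), it has accuracy $\epsilon$ once the grid reaches $q-\epsilon$. The number of rounds does not depend on $N$.

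At first we take $x(t)=M_t$ and $q-t^+=\rho'(q-t)$, with a fixed $\rho'\in(\rho,1)$. Condition (20) follows from (9). Finitely many dense queries thus bring $q-t$ below any prescribed constant. From then on we use consecutive windows.

Choose $\mu>\mu_*$ and a cap $u_{\max}$, and put $\bar u(w)=\min\{u(\mu w),u_{\max}\}$. This function is continuous and bounded away from zero on bounded sets. Since $u/\tau(u)$ is increasing, (7) gives

$$
\mathbb E\frac{w\,\bar u(w)}{\tau(\bar u(w))}<1 .\tag{21}
$$

Moreover, $\mathbb E[1/\tau(\bar u(w))]\to1/\lambda_*$ as $\mu\downarrow\mu_*$ and $u_{\max}\to\infty$.

Within a window, each node uses the threshold $u=\bar u(\kappa^2)$, where we suppress the node index. It runs the chain

$$
Y'_{j+1}=e^{\delta/2}Y_j+\frac{B_{t_{j+1}}-B_{t_j}}{\sqrt{\Delta_{j+1}}},\qquad Y_{j+1}=Y'_{j+1}\,1_{\{Y_{j+1}'^2<u\}},\tag{22}
$$

and sends the messages

$$
x(t_j)=\Lambda_{t_j}-\kappa\sqrt{\Delta_j}\,Y_j\qquad(0\le j<n).
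$$

Given $\kappa$, the chain is time-homogeneous and resets to zero with a probability bounded below. It therefore has a stationary law, from which the node draws $Y_0$. Since

$$
x(t_{j+1})-x(t_j)=\kappa\sqrt{\Delta_{j+1}}\,(Y'_{j+1}-Y_{j+1}),
$$

the message changes only at a reset.

Let $\mathcal E$ be the event of a reset in one step. Stationarity and (8) give, conditionally on $\kappa$,

$$
\mathbb E[\tau(Y'^2);\mathcal E]=\delta,\qquad \mathbb E[Y'^2;\mathcal E]=(e^\delta-1)\,\mathbb E(1+Y^2).
$$

The first identity implies $\Pr(\mathcal E)\le\delta/\tau(u)$. Given $Y$, the variable $Y'$ is Gaussian with variance $O(\delta)$, and its mean lies within $O(\delta)$ of $[-\sqrt u,\sqrt u]$. Conditionally on a reset, its overshoot therefore has second moment $O(\delta)$, uniformly for $u\le u_{\max}$. The second identity now gives

$$
\mathbb E(1+Y^2)\le\frac{u+O(\sqrt\delta)}{\tau(u)} .
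$$

By (21), we can choose $\delta$ so small that $\mathbb E[\kappa^2(1+Y_j^2)]\le e^{-2\delta}$ for all small $\Delta_0$. We decompose

$$
\xi-x(t_j)=(\xi-\Lambda_q)+\kappa(B_q-B_{t_j})+\kappa\sqrt{\Delta_j}\,Y_j .
$$

By (16), its root mean square is at most $O(\Delta_0)+e^{-\delta}\sqrt{\Delta_j}$. This is less than $\sqrt{\Delta_{j+1}}$ when $\Delta_0$ is small, so (20) holds.

The first query of a window costs at most one sweep. The others cost at most $n\delta\,\mathbb E[1/\tau(\bar u(\kappa^2))]+o(1)$ sweeps in total, while $q-t$ shrinks by the factor $e^{-n\delta}$. Letting $\epsilon\to0$ and then $n\to\infty$, we obtain

$$
\limsup_{\epsilon\to0}\frac{\mathcal C(\epsilon)}{\ln(1/\epsilon)}\le\mathbb E\frac1{\tau(\bar u(w))} .
$$

Sending $\mu\downarrow\mu_*$ and $u_{\max}\to\infty$ completes the proof of Theorem 1. ∎

The rate takes a simple form near the AT line. The equation for $u(a)$ reads $u^2/6+O(u^3)=1/a$. So for $a\ge1$, the minimization in (5) can be restricted to $u=O(a^{-1/2})$, where

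$$
\frac{1+au}{\tau(u)}=a+\frac1u+\frac{au}6+O(1).
$$

It follows that $\psi(a)=a+\sqrt{2a/3}+O(1)$, uniformly in $a\ge0$. Maximizing in (6) gives

$$
\frac1{\lambda_*}=\frac{\big(\mathbb E|f'(\sqrt qZ)|\big)^2}{6(1-\rho)}+O(1),\tag{23}
$$

where the error is bounded by a universal constant. Thus no algorithm in our class removes the critical slowing down at a given point of the AT line.

The prefactor, however, can be improved greatly. For large $\mu w$, the optimal threshold $u(\mu w)$ is proportional to $1/|f'|$. A node is then updated at a frequency proportional to $\sqrt w$, a square-root allocation that is familiar from broadcast scheduling [21].

For the SK model, the numerator in (23) is $\beta^2\chi^2$, where $\chi=\mathbb E\operatorname{sech}^2(h+\sqrt qZ)$. The random sequential algorithm uses columns of a precomputed resolvent of the coupling matrix. In our SK notation, its rate is $(1-\rho)/(1-\beta^2\chi^2)$ [4,6]. At a point of the AT line, the ratio of $\lambda_*$ to this rate tends to

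$$
\frac{6(1-\beta^2\chi^2)}{\beta^2\chi^2},\qquad\text{which is asymptotic to }\ \frac83\beta^2\ \text{ as }\beta\to\infty .\tag{24}
$$

To verify the asymptotics, put $X=h+\sqrt qZ$. On the AT line $\mathbb E\operatorname{sech}^4X=\beta^{-2}$, so $\chi\le1/\beta$ and $q=\beta^2(1-\chi)\sim\beta^2$. The bound $\beta^{-2}\le e^{-h^2/8q}+16e^{-2h}$ gives $h/q\to0$. Relative to its value at zero, the density of $X$ therefore tends to one and is dominated by $e^{|x|}$. Hence

$$
\beta^2\chi\to\frac{\int\operatorname{sech}^2}{\int\operatorname{sech}^4}=\frac32,
$$

which proves (24). The unbounded gain comes from the variation of the slopes between nodes. If $w$ were constant, (23) would only give $\lambda_*\sim6(1-\rho)$.

The ratio (24) can also be smaller than one, because access to a resolvent is a different resource from access to the couplings. To bound the rate for resolvents as well, we consider the canonical form with a general spectrum. We call an algorithm *memory-free* if it has a bounded number of linearly independent queries and

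$$
\langle v_k,Av_l\rangle=o(1)\qquad\text{for all }l<k.\tag{25}
$$

This condition expresses the vanishing of the response terms on which the solution in Ref. [4] rests. Let $\mathcal C_0(\epsilon)$ be defined like $\mathcal C(\epsilon)$, among memory-free algorithms.

**Theorem 2.** *Let $b=0$ and $0<\rho<1$. Let $A=O^\top DO$, where $O$ is Haar orthogonal and $D$ is an independent diagonal matrix. Suppose that $\|D\|$ is bounded by a constant with probability tending to one, and that $\operatorname{tr}D/N\to0$ and $\operatorname{tr}D^2/N\to1$ in probability. Then*

$$
\liminf_{\epsilon\to0}\frac{\mathcal C_0(\epsilon)}{\ln(1/\epsilon)}\ge\frac1{\lambda_*}.
$$

*Proof.* The lower bound used the ensemble only through Lemma 1. That lemma, in turn, needs only Gaussian vectors $\phi_k$, independent of $\mathcal F_{k-1}$, that satisfy (10). We construct them by Haar conditioning, as in Ref. [3], and include $D$ in $\mathcal F_0$.

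Given $\mathcal F_{k-1}$, the law of $A$ is invariant under rotations that fix $v_1,\dots,v_k$ and $Av_1,\dots,Av_{k-1}$. The component of $Av_k$ orthogonal to these vectors therefore has a uniformly distributed direction; if it vanishes, we draw such a direction. Give it an independent chi-distributed length, and add an independent standard Gaussian vector in the span of the fixed vectors. This defines a standard Gaussian vector $\phi_k$ independent of $\mathcal F_{k-1}$.

We show by induction that the vectors $v_l,Av_l$ with $l\le k$ are asymptotically orthonormal. Let $E$ be their span for $l<k$. By the induction hypothesis and (25), the projection of $v_k$ onto $E$ is $o(1)$. Condition also on the restriction of $O$ to $E$. Then $Ov_k=\omega+o(1)$, where $\omega$ is uniform on the unit sphere of $(OE)^\perp$. The trace conditions give

$$
\langle v_k,Av_k\rangle=o(1),\qquad |Av_k|^2=1+o(1),\qquad \langle Av_k,Av_l\rangle=\langle\omega,D^2Ov_l\rangle+o(1)=o(1)\quad(l<k).
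$$

This completes the induction. It follows that $Av_k=\phi_k+o(1)$ and $\Gamma^*v_k=o(1)$, so (10) holds.

It remains to ensure (25) for the queries appended in Lemma 1. We replace them by

$$
\tilde m^{(0)}=m^{(0)}+\eta_0z_0,\qquad \tilde m^{(j+1)}=f(A\tilde m^{(j)})+\eta_{j+1}z_{j+1},
$$

with fresh standard Gaussian vectors $z_j$ and deterministic $\eta_j\to0$. Then $\tilde m^{(j)}=m^{(j)}+o(1)$.

Proceed inductively in $j$. Before its perturbation is added, the new query has overlap $o(1)$ with every earlier $Av_l$. This is immediate for $j=0$, and follows from (13) with $b=0$ otherwise. The same holds for its component orthogonal to the earlier queries. After the perturbation, that component has norm at least $\eta_j/2$ with high probability. If $\eta_j$ tends to zero slowly enough, its normalized version satisfies (25). The proof of Lemma 1 now applies with $\tilde m^{(j)}$ in place of $m^{(j)}$. ∎

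We have found the exact number of sweeps needed per unit of logarithmic accuracy for the TAP equations with Gaussian couplings, strictly inside the AT region. A local threshold rule with a bounded number of rounds is asymptotically as efficient as any algorithm with $o(N)$ sparse products. Its thresholds depend on the local slope of the nonlinearity, and this dependence produces the large gain over random updates at low temperatures.

Several questions remain open. Theorem 2 is a one-sided bound: for non-Gaussian spectra we do not know whether $\lambda_*$ can be attained, or whether algorithms with memory can exceed it. Our model charges for whole columns, and does not cover schemes that compute selected rows of dense products. Finally, all statements take $N\to\infty$ before $\epsilon\to0$. We have not studied the system sizes at which the asymptotic gain becomes visible.

---

[1] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

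[2] M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).

[3] S. Rangan, P. Schniter, and A. K. Fletcher, IEEE Trans. Inf. Theory **65**, 6664 (2019).

[4] B. Çakmak and M. Opper, *Exact solution to the random sequential dynamics of a message passing algorithm*, arXiv:2101.01571.

[5] J. R. L. de Almeida and D. J. Thouless, J. Phys. A **11**, 983 (1978).

[6] B. Çakmak, Y. M. Lu, and M. Opper, *Analysis of random sequential message passing algorithms for approximate inference*, arXiv:2202.08198.

[7] R. Rossetti, B. Nazer, and G. Reeves, *Linear operator approximate message passing (OpAMP)*, arXiv:2405.08225.

[8] G. Elidan, I. McGraw, and D. Koller, *Residual belief propagation*, Proc. UAI (2006), arXiv:1206.6837.

[9] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke, *Coordinate descent converges faster with the Gauss–Southwell rule than random selection*, Proc. ICML (2015).

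[10] M. Celentano, A. Montanari, and Y. Wu, *The estimation error of general first order methods*, Proc. COLT (2020).

[11] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, Proc. STOC (2018).

[12] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

[13] A. Montanari, *Optimization of the Sherrington–Kirkpatrick Hamiltonian*, Proc. FOCS (2019).

[14] K. J. Åström and B. Bernhardsson, *Comparison of Riemann and Lebesgue sampling for first order stochastic systems*, Proc. IEEE CDC (2002).

[15] N. Guo and V. Kostina, *Optimal causal rate-constrained sampling of the Wiener process*, arXiv:1909.01317.

[16] B. Hajek, K. Mitzel, and S. Yang, IEEE Trans. Inf. Theory **54**, 608 (2008).

[17] G. M. Lipsa and N. C. Martins, IEEE Trans. Autom. Control **56**, 2013 (2011).

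[18] W.-K. Chen and S. Tang, *On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization*, Commun. Math. Phys. (2021).

[19] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. (Springer, 1999), Chap. V.

[20] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. (AMS, 2001).

[21] M. H. Ammar and J. W. Wong, *The design of teletext broadcast cycles*, Perform. Eval. **5**, 235 (1985).
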